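\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\texttt{CPT-Reg}}
\newcommand{\Miss}{\texttt{Miss}}

\title{Matching Markets meet Adaptive Corruption:\\
The Square-Root Price of Decentralized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study decentralized bandit learning in two-sided matching markets, where an adversary who watches the past corrupts rewards within an unknown budget $C$. Existing guarantees for this problem are polylogarithmic in the horizon $T$ and linear in $C$. We show that no algorithm has such a guarantee unless all arms rank the players in the same order. This holds even with unlimited public communication. We then determine the optimal high-probability player-optimal stable regret. For large $T$ it is
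\[
\Theta\Big(\big(\sqrt{T\log T}+C\big)/\Delta^{1/\alpha}\Big),
\]
where $\Delta$ is the minimum preference gap and $\alpha$ is the H\"older exponent of the cumulative prospect theory (CPT) weight function. The case $\alpha=1$ covers ordinary expected rewards. We also characterize the markets that pay the $\sqrt T$ term: they are those in which a certain directed graph of the optimal matching has a cycle. One algorithm attains the right exponent on every market. The term disappears if the players share a secret coin, so it is the price of decentralization. Finally, we classify all finite decentralized learning problems under corruption. The optimal regret exponent is $1-1/r$, where $r\ge1$ is the number of players who must deviate together to verify the target action.
\end{abstract}

\section{Introduction}

In an online labor market, clients learn which freelancers suit them by hiring them, and a freelancer in demand serves the client she ranks highest. The bandit model of such markets \cite{lmj,lrmj,sbs} has $N$ players with unknown preferences and $K\ge N$ arms with known ones. The goal is the player-optimal stable matching. With clean rewards, decentralized players can learn it with regret logarithmic in the horizon $T$ \cite{kl,kwl}.

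Feedback in such markets can be manipulated, for instance through fake reviews. A single learner can absorb this. She explores rarely and at random times, so an adversary who wants to spoil her samples must corrupt almost every round. This gives polylogarithmic regret plus a term linear in the unknown corruption budget $C$ \cite{lmp,gkt,zs}.

Wu, Zuo, Xu and Kong \cite{wu} brought this approach to matching markets. Kunisetty and Ghosh \cite{kg} extended it to players who evaluate rewards by cumulative prospect theory (CPT) \cite{tk}. Their algorithm runs several layers of learning. A leader draws the next layer at random and announces it through arm pulls. The stated regret is $(1+C)\,\mathrm{polylog}\,T$, against an adversary who sees past rewards and matchings. But such an adversary also sees the announcement.

The difficulty goes beyond one algorithm. Suppose that Ann works with one freelancer and Ben with another, and that each freelancer prefers her current client. Ann and Ben might both gain from a swap. Ann can find out only on a day when Ben steps aside. If they agree on the day, the adversary hears of it. If they do not, they rarely pick the same day. This raises a basic question:

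{\centering\itshape What regret can a decentralized market guarantee when the adversary hears everything the players say?\par}

We give matching upper and lower bounds. Without a shared secret, a market in general pays $\sqrt T$ for robustness, even on runs in which nothing is corrupted.

\subsection{Summary of Contributions}

Let $\Delta$ be the minimum preference gap and let the CPT weight function be $\alpha$-H\"older with constant $L$. Put $\gamma=(\Delta/L)^{1/\alpha}$. For expected rewards, $\gamma=\Delta$.

In Section~\ref{sec:alg} we propose CPT-Explore-Then-Audit (\texttt{CPT-ETA}). Without knowing $C$ or $\Delta$, it has regret $\mathcal O\big((\sqrt{T\log T}+C)/\gamma\big)$, up to terms polylogarithmic in $T$. Neither leading term grows with $N$ or $K$. The square-root term is absent when a graph defined by the optimal matching and the arms' rankings is acyclic. With a secret common coin it is absent on all markets.

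In Section~\ref{sec:lower} we show that this is the right picture. On every market with a cycle, an algorithm that misses the optimal matching in $R$ clean rounds can be fooled for the whole horizon with budget $64R^2$. Hence polylogarithmic regret is possible for all player preferences if and only if the arms share one ranking. In particular, the unknown-budget bound of \cite{kg} cannot hold against the adversary described there. A second lower bound matches the dependence of both leading terms on $T$, $C$ and $\Delta$, including the factor $\sqrt{\log T}$.

In Section~\ref{sec:general} we treat an arbitrary finite decentralized learning problem. If verifying the target takes $r$ simultaneous deviations, the optimal regret has exponent $1-1/r$. Matching markets exhibit the cases $r\le2$.

\subsubsection{Technical Challenges}

The lower bounds must cover players who communicate freely. Given the public history, however, their next proposals are independent. So in any round, either a deviation is likely, which is rare and affordable to corrupt, or two deviations together are very unlikely. This is the idea behind the quadratic attack on key agreement in \cite{ir,bm}. A complication is that regret is signed: a player can be paid for stepping aside by an occasional better arm. We use a three-player cycle in which the player who must step aside gains too little for this.

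For the upper bound, players rely on chance coincidences, as in Merkle's puzzles \cite{merkle}. Auditing a whole preference list this way would cost a factor $\sqrt N$. We instead compare each arm only with the current partner, and show that these comparisons certify player-optimality. The gaps that set the sampling rates are re-estimated in each doubling epoch, as in \cite{gkt}.

\section{Formulation}

We write $[n]=\{1,\dots,n\}$.

\subsection{Matching Market Model with CPT Values}

The players are $p_1,\dots,p_N$ and the arms are $a_1,\dots,a_K$, with $N\le K\le T$. Every arm has a strict, public ranking of the players. In each round, each player proposes to one arm or stays idle, and each arm accepts its best proposer. Let $\bar A_i(t)$ be the arm that accepts $p_i$ in round $t$, or $\emptyset$.

Pair $(i,j)$ has stochastic rewards $r^S_{i,j}(t)\in[0,1]$, drawn independently from a distribution function $F_{i,j}$. Its CPT value is
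\[
\mu_{i,j}=\mu(F_{i,j}),\qquad \mu(F)=\int_0^1 w\big(1-F(z)\big)\,dz .
\]

\begin{assumption}
The known weight function $w:[0,1]\to[0,1]$ has $w(0)=0$, $w(1)=1$ and $|w(x)-w(y)|\le L|x-y|^\alpha$, where $\alpha\in(0,1]$.
\end{assumption}

Note that $L\ge1$, and that a constant reward $v$ has value $v$. We assume that each player's values are distinct. A matching of all players is stable if no player and arm prefer each other to their partners, where an unmatched arm prefers anyone. One stable matching $m^*$ is best for all players \cite{gs}. Let $\Delta$ be the least difference between two of a player's $\min\{N+1,K\}$ largest values, minimized over players, and let $\gamma=(\Delta/L)^{1/\alpha}$.

\subsection{Adversarial Corruption Model}

Each player has an independent private random seed. Between rounds, players may broadcast arbitrary finite messages. The \emph{public history} consists of the past matchings, observed rewards and messages. A player's proposals and messages are functions of her seed and the public history.

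In round $t$ the adversary sees the public history and all stochastic rewards up to round $t$, but not the seeds. It then chooses $r_{i,j}(t)\in[0,1]$ for all pairs. A player accepted by $a_j$ observes $r_{i,j}(t)$.

\begin{assumption}
For every $i$, surely $\sum_{t\le T}\max_j|r_{i,j}(t)-r^S_{i,j}(t)|\le C$.
\end{assumption}

This is the budget of \cite{kg}. The adversary commits before the current proposals are revealed, as in \cite{lmp,gkt}. A run with $C=0$ is \emph{clean}.

\subsection{CPT Regret}

With $\mu_{i,\emptyset}=0$, the player-optimal stable regret is
\[
\Reg_i(T)=\sum_{t\le T}\big(\mu_{i,m_i^*}-\mu_{i,\bar A_i(t)}\big).
\]
Let $\Miss_i(T)$ count the rounds with $\bar A_i(t)\ne m^*_i$, and let $\Miss(T)$ count the rounds whose matching is not $m^*$. Then $\Reg_i(T)\le\Miss_i(T)\le\Miss(T)$. Constants written $c$, $c'$ or hidden in $\mathcal O(\cdot)$ depend only on $\alpha$, unless we say otherwise.

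\section{Robust Matching Markets with CPT Regret}
\label{sec:alg}

\subsection{Open and Shielded Pairs}

Fix a matching $m$ of all players. A pair $(i,j)$ with $j\neq m_i$ is \emph{shielded} if $a_j$ is held by a player whom it prefers to $p_i$. Otherwise the pair is \emph{open}. A player can sample an open pair on her own. To sample a shielded pair, she needs the holder to step aside.

The \emph{shield graph} $G(m)$ has the players as vertices, and an edge $i\to i'$ when $(i,m_{i'})$ is shielded. It depends only on $m$ and the arms' rankings. We call an instance \emph{cyclic} if $G(m^*)$ has a directed cycle, and \emph{acyclic} otherwise.

The \emph{audit set} $Q(m)$ consists of the open pairs if $G(m)$ is acyclic, and of all pairs outside $m$ otherwise. By Lemma~\ref{lem:cert}, the signs of $\mu_{i,j}-\mu_{i,m_i}$ on $Q(m)$ suffice to certify that $m=m^*$.

\subsection{Algorithm: \texttt{CPT-ETA}}

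Define
\[
\lambda=4\ln(2KT),\qquad \rho(\varepsilon)=(\varepsilon/L)^{1/\alpha},\qquad n(\varepsilon)=16\lambda/\rho(\varepsilon)^2 .
\]
At the end of an epoch, $\hat\mu_{i,j}$ is the CPT value of the empirical distribution of the rewards seen for $(i,j)$ \emph{in that epoch}, or $0$ if there are none. This is the estimator of \cite{kolla}.

The algorithm maintains a \emph{claim}. It consists of a matching $m$ and estimates $\hat d_{i,j}$ of $d_{i,j}=\mu_{i,j}-\mu_{i,m_i}$ for $(i,j)\in Q(m)$. For an epoch of length $\ell$, put $n_{i,j}=n(|\hat d_{i,j}|/32)$. Let $H$ be the largest sum of $n_{i,j}$ over one player's shielded pairs in $Q(m)$, rounded up to an integer. The \emph{rates} are
\begin{equation}
\label{eq:rates}
y=\sqrt{2H/\ell},\qquad
x_{i,j}=\begin{cases}2n_{i,j}/\ell&\text{if $(i,j)$ is open,}\\ y\,n_{i,j}/H&\text{if $(i,j)\in Q(m)$ is shielded.}\end{cases}
\end{equation}
They are \emph{feasible} if no $\hat d_{i,j}$ is zero, every $x_{i,j}\le1/(2N)$, and $y+\sum_jx_{i,j}\le1/2$ for every $i$.

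The input $B$ is an upper bound on the budget. If none is known, we take $B=\infty$.

\begin{algorithm}[t]
\caption{\texttt{CPT-ETA}}
\begin{algorithmic}[1]
\Require horizon $T$, bound $B\in[0,\infty]$; initially there is no claim
\For{epoch length $\ell=1,2,4,\dots$}
\If{there is no claim, or its rates are not feasible}
\State \textbf{Explore:} for $\ell$ rounds, each player proposes uniformly at random
\State let $m$ be the player-optimal stable matching for $\hat\mu$ (break ties by index)
\State make the claim $m$, $\hat d_{i,j}=\hat\mu_{i,j}-\hat\mu_{i,m_i}$
\Else
\State \textbf{Audit:} for $\ell$ rounds, using fresh private coins, $p_i$ idles with
\Statex \hspace{4.2em} probability $y$, proposes to $a_j$ with probability $x_{i,j}$, and otherwise to $a_{m_i}$
\State put $\hat d'_{i,j}=\hat\mu_{i,j}-\hat\mu_{i,m_i}$
\If{$|\hat d'_{i,j}-\hat d_{i,j}|\le|\hat d_{i,j}|/2$ on all of $Q(m)$} \Comment{the audit passes}
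\State if $\ell\ge 8B/\rho(|\hat d_{i,j}|/32)$ on all of $Q(m)$, play $m$ forever
\State otherwise replace $\hat d$ by $\hat d'$
\Else
\State discard the claim
\EndIf
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The next theorem is proved in Appendix~\ref{app:upper}.

\begin{theorem}
\label{th:upper}
Let $\chi=1$ if the instance is cyclic and $\chi=0$ otherwise. Against any adversary with budget $C\le B$, with probability at least $1-1/T$, \texttt{CPT-ETA} satisfies for every $i$
\[
\Reg_i(T)\le\Miss_i(T)\le c\left(\chi\,\frac{\sqrt{\min\{T,B/\gamma\}\log T}}{\gamma}+\frac C\gamma+\frac{(N^2+K\log T)\log T}{\gamma^2}\right).
\]
\end{theorem}

\begin{remark}
No separate channel is needed. In each epoch a player broadcasts at most her $N$ best arms, one integer capped at $T$, and a few flags. Player $p_i$ can send one bit per round by proposing to $a_i$ or idling. This adds $\mathcal O(N\log K+\log T)$ rounds per epoch, which the last term absorbs.
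\end{remark}

\subsection{Algorithm with a Shared Secret}

Suppose the players share a random string that the adversary does not know, or that a platform assigns the matches. We change only the audit. In each round the secret coin selects at most one pair of $Q(m)$, choosing $(i,j)$ with probability $n_{i,j}/\ell$. Then $p_i$ proposes to $a_j$, the holder of $a_j$ idles, and everyone else follows $m$. These rates are feasible if they sum to at most $1/2$.

\begin{theorem}
\label{th:secret}
With a shared secret and $B=\infty$, on every instance and with probability at least $1-1/T$, every player has
\[
\Reg_i(T)\le c\left(\frac C\gamma+\frac{K(N+\log T)\log T}{\gamma^2}\right).
\]
\end{theorem}

The proof is also in Appendix~\ref{app:upper}.

\section{Regret Lower Bounds and Optimal Regret}
\label{sec:lower}

The attacks below use only the public history and the current stochastic rewards. They apply to every decentralized algorithm, whatever it broadcasts.

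\subsection{Lower Bound for Every Cyclic Market}

\begin{theorem}
\label{th:cyclic}
Let $\nu$ be a cyclic instance with $0<\mu_{i,m^*_i}<1$ for all $i$. There are an instance $\nu'$ with the same arm rankings and a player $p_i$ for which the following holds. Suppose an algorithm has $\E[\Miss(T)]\le R$ on clean runs of $\nu$, where $R\ge1$. Then some attack on $\nu'$ with budget $64R^2$ causes
\[
\Reg_i(T)\ge(1-\mu_{i,m^*_i})(T-8R)
\]
with probability at least $1/2$. The regret of $p_i$ in $\nu'$ is never negative.
\end{theorem}

So an algorithm that is additive in $C$ on $\nu'$ must have $R=\Omega(\sqrt T)$ on $\nu$, with an instance-dependent constant. Together with Theorem~\ref{th:upper}, this identifies the optimal exponent of $\Miss(T)$ on each such market. For regret we obtain a dichotomy in the arms' rankings.

\begin{corollary}
\label{cor:dich}
If all arms share one ranking, every instance is acyclic. Otherwise there are instances $\nu,\nu'$ with the following property. If every player has expected regret at most $R\ge1$ on clean runs of $\nu$, then an attack on $\nu'$ with budget $(32NR)^2$ gives some player expected regret at least $(T-32NR)/4$.
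\end{corollary}

The proofs are in Appendix~\ref{app:cyclic}.

\begin{remark}
Unless the arms share one ranking, no bound of the form $\mathrm{poly}(C,\log T)$ is possible, whatever its dependence on the instance. The analysis of the multi-layer algorithm in \cite{kg} requires the corruption not to depend on the announced layer. Theorem~\ref{th:secret} shows that secrecy of this kind does restore polylogarithmic regret.
\end{remark}

\begin{remark}
Uniqueness of the stable matching does not help. If players and arms form mutually top-ranked pairs, the stable matching is unique, yet the shield graph is complete.
\end{remark}

\subsection{Matching Lower Bound}

We now track the gap. Take the weight function
\[
w_\alpha(p)=\tfrac12+\tfrac12\operatorname{sgn}(2p-1)\,|2p-1|^\alpha .
\]
It is $\alpha$-H\"older with $L=1$, and $w_1(p)=p$.

\begin{theorem}
\label{th:lower}
Let $K\ge N\ge3$, $\Delta\le1/(8N)$ and $w=w_\alpha$. There are instances $\nu,\nu'$ with gap $\Delta$, in the second of which $p_3$ never has negative regret, such that the following holds. Suppose every player has expected regret at most $R$ on clean runs of $\nu$, where $1\le R\le\Delta T/8$.
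\begin{enumerate}
\item[(a)] For every $\kappa>0$, an attack on $\nu'$ with budget $c(R+\kappa+\gamma^3R^2/\kappa)$ causes $\Reg_3(T)\ge T/4$ with probability at least $e^{-2\kappa}/8$.
\item[(b)] For every integer $\tau\in[8R/\Delta,T]$, an attack on $\nu'$ with budget $c\gamma\tau$ causes $\Reg_3(T)\ge\tau/4$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:opt}
In the setting of Theorem~\ref{th:lower}, let $A\ge1$ and $T\ge c'A\log T/\gamma^4$. Suppose that on every instance with gap $\Delta$ and for every $C$, an algorithm has regret at most $R+AC/\gamma$ for all players with probability at least $1-1/T$. Then
\[
R\ge c\,\sqrt{T\log T/A}\,\big/\gamma .
\]
If the guarantee holds only in expectation, then $R\ge c\sqrt{T/A}/\gamma$.
\end{corollary}

The proofs are in Appendix~\ref{app:lower}.

\begin{remark}
Part (b) shows that the coefficient $1/\gamma$ of $C$ cannot be improved, and Corollary~\ref{cor:opt} shows the same for $\sqrt{T\log T}/\gamma$. Part (a) with $\kappa=\frac14\ln T$ also covers finite $B\ge c'\log T/\gamma^3$. An algorithm that keeps regret below $T/4$ with probability $1-1/T$ against budget $B$ has clean regret $\Omega\big(\min\{\Delta T,\sqrt{B\log T/\gamma^3}\}\big)$. The second expression is the first term of Theorem~\ref{th:upper}.
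\end{remark}

\section{Beyond Matching Markets}
\label{sec:general}

Consider $N$ players with finite action sets, a finite outcome set, and a known finite class of models. A model $\nu$ gives an outcome distribution $\nu(a)$ for each joint action $a$, and a target $a^*(\nu)$. Models with different targets differ at some joint action. Past joint actions and outcomes are public, and seeds are private as before. In at most $C$ rounds, the adversary may replace the outcomes of all joint actions before seeing the one played. The loss is the number of rounds in which the target is not played.

Define $r(\nu)$ as the least $r\ge0$ with the following property: every model that agrees with $\nu$ on all joint actions within Hamming distance $r$ of $a^*(\nu)$ has target $a^*(\nu)$.

\begin{theorem}
\label{th:general}
Constants here depend on the class.
\begin{enumerate}
\item[(a)] One algorithm, knowing neither $\nu$ nor $C$, has the following loss with probability at least $1-1/T$. It is $\mathcal O(C+\log^2T)$ if $r(\nu)\le1$, and $\mathcal O(C+T^{1-1/r}\log^{1/r}T)$ if $r=r(\nu)\ge2$.
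\item[(b)] Let $r=r(\nu)\ge2$, and suppose an algorithm has expected clean loss at most $R\ge1$ on $\nu$. On some other model, an attack with $C=(8R)^{r/(r-1)}$ causes loss at least $T-8R$ with probability at least $1/2$.
\end{enumerate}
Thus a guarantee that is additive in $C$ requires, and up to logarithms needs no more than, clean loss $T^{1-1/r}$.
\end{theorem}

The proof is in Appendix~\ref{app:general}.

\begin{remark}
Every $r$ occurs. Take $r$ players with binary actions and two models that differ only at the all-ones action. Let their targets be all-zeros and all-ones. The first model has $r(\nu)=r$.
\end{remark}

\section{Conclusion}

Robust learning in a decentralized market costs $\sqrt T$ when the optimal matching has a cycle of shielded pairs, and this cost comes entirely from the lack of a shared secret. Three points remain open. We have not optimized the polylogarithmic terms. For guarantees that hold only in expectation, our bounds differ by a factor $\sqrt{\log T}$. Finally, our attacks compute conditional probabilities and need not be efficient, so they do not exclude cryptographic key exchange against a computationally bounded adversary.

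\appendix

\section{Additional Related Work}

\emph{Markets and Bandits:} Lower bounds for clean markets are logarithmic and already appear under a common arm ranking \cite{sbs,xu}. Under corruption, that case turns out to be the only easy one.

\emph{Adversarial Learning:} An adversary who sees the current action can mislead a single learner with a budget comparable to her clean regret \cite{jun,ls}. Our adversary does not see it, and cannot do this to a single learner \cite{lmp,gkt,zs}. Decentralized players lie between these cases, since the required budget is the square of the regret.

\emph{Multi-agent Learning:} Coordination against an adversary is also central to non-stochastic multi-player bandits \cite{blps}, where players cannot communicate. The work \cite{shi} studies how sharing data amplifies corruption among cooperating learners. Our obstruction persists with free communication.

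\section{Proofs of Theorems~\ref{th:upper} and~\ref{th:secret}}
\label{app:upper}

We use the following standard bound. If $X_t\in[0,1]$ are adapted and their conditional means surely sum to at most $M$, then
\begin{equation}
\label{eq:chern}
\Prob\Big(\sum_tX_t>2M+u\Big)\le e^{-u}.
\end{equation}
It follows from $e^x\le1+2x$ on $[0,1]$ and Markov's inequality.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $\mathcal G$ be the event that the conclusion of Lemma~\ref{lem:sample} holds for every pair in every completed epoch where the lemma applies. A union bound gives $\Prob(\neg\mathcal G)\le4NKTe^{-\lambda}$. Put
\[
\bar n=n(\Delta/40),\qquad \ell_0=8K\bar n+640N^2\bar n+8C/\rho(\Delta/32).
\]
Call a claim \emph{accurate} if $m=m^*$ and $|\hat d_{i,j}-d_{i,j}|\le|d_{i,j}|/7$ on $Q(m)$.

Work on $\mathcal G$. By Lemma~\ref{lem:epochs}, the algorithm never commits to a wrong matching. By Lemmas~\ref{lem:epochs} and~\ref{lem:cost}, after the first two epochs of length at least $\ell_0$, every epoch before a commitment is a passing audit of an accurate claim. At most $8\ell_0$ rounds precede these audits.

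An accurate claim has $|\hat d_{i,j}|/32\ge\Delta/40$. So the algorithm commits after any such audit with $\ell\ge8B/\rho(\Delta/40)$. Hence these audits have length at most
\[
\ell_1=\min\big\{T,\ 8\ell_0+16B/\rho(\Delta/40)\big\}.
\]

In such an audit, $p_i$ misses $m_i^*$ only if she deviates or another player proposes to her arm through an open pair. By Lemma~\ref{lem:cost}, this has probability at most
\[
2y+2K\bar n/\ell+2N\bar n/\ell\ \le\ 2\chi\sqrt{10\bar n/\ell}+4K\bar n/\ell .
\]
Summing over the rounds of epochs of length at most $\ell_1$ gives $M=\mathcal O(\chi\sqrt{\bar n\ell_1}+K\bar n\log T)$. Apply \eqref{eq:chern} with $u=\lambda$ to the misses in audits of accurate claims with $\ell_0\le\ell\le\ell_1$. Except with probability $4NKTe^{-\lambda}+Ne^{-\lambda}\le1/T$, all players have
\[
\Miss_i(T)\le8\ell_0+2M+\lambda .
\]
Finally, $\bar n=\mathcal O(\log T/\gamma^2)$, $\rho(\Delta/40)=\Theta(\gamma)$ and $\sqrt{\bar n\ell_0}\le\ell_0$.
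\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:secret}]
In the modified audit, $(i,j)\in Q(m)$ is matched with probability $n_{i,j}/\ell$, and $(i,m_i)$ with probability at least $1/2\ge n_{i,j}/\ell$. So Lemma~\ref{lem:rates} still holds, and with it Lemma~\ref{lem:epochs}. An accurate claim has $n_{i,j}\le\bar n$. Its rates are therefore feasible for $\ell\ge2NK\bar n$, and each player misses with probability at most $(K+N)\bar n/\ell$. Repeat the previous proof with $\ell_0=8NK\bar n+8C/\rho(\Delta/32)$.
\end{proof}

The first lemma rests on the stable improvement cycles of \cite{ee}.

\begin{lemma}
\label{lem:cert}
Let $m$ be the player-optimal stable matching for some strict preferences $\succ$. Suppose that for every $(i,j)\in Q(m)$ we have $\mu_{i,j}>\mu_{i,m_i}$ if and only if $j\succ_i m_i$. Then $m=m^*$.
\end{lemma}

\begin{proof}
Say that $p_i$ \emph{desires} $a_j$ if $\mu_{i,j}>\mu_{i,m_i}$. Since $m$ is stable for $\succ$ and all open pairs lie in $Q(m)$, every desired pair is shielded. So $m$ is stable for $\mu$.

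Suppose $S=\{i:m_i^*\ne m_i\}$ is nonempty. Each $i\in S$ desires $m_i^*$. So this arm is held under $m$ by some $i'\in S$, and $i\to i'$ is an edge of $G(m)$. Hence $G(m)$ has a cycle and $m^*(S)=m(S)$. In particular $Q(m)$ contains all pairs outside $m$, so desires are the same under $\succ$ and $\mu$.

For $j\in m(S)$, let $b(j)$ be the player whom $a_j$ ranks highest among those who desire it. Then $b(j)\in S$. Otherwise $b(j)$ and $a_j$ would block $m^*$, because the $m^*$-partner of $a_j$ also desires it. So the map $j\mapsto m_{b(j)}$ sends $m(S)$ into itself and has a cycle.

Move $b(j)$ to $a_j$ for each $j$ on this cycle. Under $\succ$, the moved players improve and the others are unaffected. Anyone who now prefers an arm to her own desired it before. Each arm on the cycle holds the best such player, and the other arms keep their partners. So the new matching is stable for $\succ$, contradicting the optimality of $m$.
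\end{proof}

\begin{lemma}
\label{lem:sample}
Suppose that in each round of an epoch of length $\ell$, fresh coins match $(i,j)$ with a probability $q$ fixed at the start of the epoch, and $q\ell\ge16\lambda$. With probability at least $1-4e^{-\lambda}$, we have $|\hat\mu_{i,j}-\mu_{i,j}|\le\varepsilon$ for every $\varepsilon\in(0,1]$ with $q\ell\ge n(\varepsilon)$ and $\ell\ge8C/\rho(\varepsilon)$.
\end{lemma}

\begin{proof}
Let $S$ be the number of samples. Let $\tilde F$ and $\hat F$ be their empirical distribution functions before and after corruption. By the Chernoff bound, $S\ge q\ell/2$ except with probability $e^{-q\ell/8}\le e^{-\lambda}$.

The sampled rounds are independent of the stochastic rewards. The DKW inequality \cite{massart}, $\Prob(\|\tilde F-F_{i,j}\|_\infty>u\mid S)\le2e^{-2Su^2}$, therefore gives $\|\tilde F-F_{i,j}\|_\infty\le\sqrt{\lambda/(2S)}$ except with probability $2e^{-\lambda}$.

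The corruption of a round is fixed before its coins are tossed. By \eqref{eq:chern}, the corruption on sampled rounds totals at most $2qC+\lambda$, except with probability $e^{-\lambda}$. Moving one sample by $u$ changes the empirical distribution function by $u/S$ in $L^1$. Thus, with $\rho=\rho(\varepsilon)\le1$,
\[
\int_0^1|\hat F-F_{i,j}|\le\sqrt{\frac\lambda{q\ell}}+\frac{4C}\ell+\frac{2\lambda}{q\ell}\le\frac\rho4+\frac\rho2+\frac{\rho^2}8\le\rho .
\]
By H\"older continuity and Jensen's inequality, $|\mu(\hat F)-\mu(F_{i,j})|\le L\rho^\alpha=\varepsilon$.
\end{proof}

\begin{lemma}
\label{lem:rates}
In an audit, for every $(i,j)\in Q(m)$, each of the pairs $(i,j)$ and $(i,m_i)$ is matched with probability at least $n_{i,j}/\ell$ per round.
\end{lemma}

\begin{proof}
Since every $x_{i',j}\le1/(2N)$, with probability at least $1/2$ no player other than $p_i$ and the holder proposes to a given arm. So an open pair is matched with probability at least $x_{i,j}/2=n_{i,j}/\ell$. A shielded pair is matched with probability at least $x_{i,j}y/2=n_{i,j}/\ell$. Both quantities are at most $1/4$, and $(i,m_i)$ is matched with probability at least $1/4$.
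\end{proof}

\begin{lemma}
\label{lem:epochs}
On $\mathcal G$, the algorithm commits only to $m^*$. Moreover, in a completed epoch with $\ell\ge\ell_0$:
\begin{enumerate}
\item[(i)] exploration produces an accurate claim;
\item[(ii)] an audit of an accurate claim passes;
\item[(iii)] if an audit of any claim passes, then $(m,\hat d')$ is accurate.
\end{enumerate}
\end{lemma}

\begin{proof}
A passing audit preserves the sign of every $\hat d_{i,j}$. So these signs are always those of the estimated preferences for which $m$ was computed. In particular, $\hat d_{i,j}<0$ on open pairs. By Lemma~\ref{lem:cert}, $m=m^*$ whenever $d$ and $\hat d$ have the same signs on $Q(m)$.

At a commitment we have $C\le B$, so Lemmas~\ref{lem:sample} and~\ref{lem:rates} give $|\hat d'_{i,j}-d_{i,j}|\le|\hat d_{i,j}|/16$. The audit passed, so $|d_{i,j}-\hat d_{i,j}|<|\hat d_{i,j}|$ and the signs agree.

For the rest, note that a player has at most $N-1$ shielded pairs. So a stable matching gives her one of her $N$ best arms. The value of such an arm differs from each of her other values by at least $\Delta$.

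(i) Every pair is matched with probability at least $K^{-1}(1-1/K)^{N-1}\ge1/(3K)$. By Lemma~\ref{lem:sample}, all estimates are within $\Delta/32$. Thus every player's $N$ best arms are correctly identified and ordered, so $m=m^*$. Also $|\hat d_{i,j}-d_{i,j}|\le\Delta/16\le|d_{i,j}|/7$.

For (ii) and (iii), apply Lemma~\ref{lem:sample} with $\varepsilon=\max\{|\hat d_{i,j}|,\Delta\}/32$ to both $(i,j)$ and $(i,m_i)$. This gives
\begin{equation}
\label{eq:err}
|\hat d'_{i,j}-d_{i,j}|\le\max\{|\hat d_{i,j}|,\Delta\}/16 .
\end{equation}

(ii) Here $\frac67|d_{i,j}|\le|\hat d_{i,j}|\le\frac87|d_{i,j}|$ and $|d_{i,j}|\ge\Delta$. So the error in \eqref{eq:err} is at most $|d_{i,j}|/14$, and $|\hat d'_{i,j}-\hat d_{i,j}|\le\frac3{14}|d_{i,j}|\le|\hat d_{i,j}|/4$.

(iii) Passing implies $|\hat d_{i,j}|\le2|\hat d'_{i,j}|$. So the error $e$ in \eqref{eq:err} satisfies $e\le\max\{(|d_{i,j}|+e)/8,\ \Delta/16\}$. For every pair of $Q(m)$ with $|d_{i,j}|\ge\Delta$, it follows that $e\le|d_{i,j}|/7$ and that $\hat d_{i,j}$ has the correct sign.

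Suppose $m_i$ were outside the $N$ best arms of $p_i$. One of those arms is not shielded, so it gives an open pair with $d_{i,j}\ge\Delta$ and $\hat d_{i,j}<0$. This is a contradiction. Hence $|d_{i,j}|\ge\Delta$ on all of $Q(m)$, all signs are correct, and $m=m^*$.
\end{proof}

\begin{lemma}
\label{lem:cost}
An accurate claim has $n_{i,j}\le\bar n$ and $H\le5\chi\bar n$. Its rates are feasible when $\ell\ge\ell_0$.
\end{lemma}

\begin{proof}
If $|d_{i,j}|\ge k\Delta$ with $k\ge1$, then $n_{i,j}\le n(k\Delta/40)\le\bar n/k^2$. In the acyclic case $H=0$.

Otherwise, let $m_i^*$ be the $s$-th best arm of $p_i$, so $s\le N$. Her $N+1$ best arms are spaced at least $\Delta$ apart, so they contribute at most $2\bar n\sum_kk^{-2}$. Her $s-1$ best arms are shielded. Hence at most $N-s$ shielded arms lie outside her $N+1$ best. Each has gap at least $(N+1-s)\Delta$, so together they contribute at most $\bar n/4$. The total is below $4\bar n$, and $H\le5\bar n$.

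For $\ell\ge\ell_0$ we get $y\le1/(8N)$. A player's shielded rates sum to at most $y$, and each open rate is at most $1/(4K)$. This gives feasibility.
\end{proof}

\section{Proofs of Theorem~\ref{th:cyclic} and Corollary~\ref{cor:dich}}
\label{app:cyclic}

\begin{proof}[Proof of Theorem~\ref{th:cyclic}]
Fix a directed cycle of $G(m^*)$. We obtain $\nu'$ by changing only shielded pairs. For each edge $i\to i'$ of the cycle, give $(i,m^*_{i'})$ the constant reward $1$. Give every other shielded pair $(i,j)$ a constant reward below $\mu_{i,m_i^*}$, keeping all values distinct.

By stability of $m^*$, open arms are worse than the partner. So shifting the players along the cycle gives every player her favorite arm in $\nu'$. That matching is optimal in $\nu'$, and no regret is negative. A player $p_i$ on the cycle loses $1-\mu_{i,m_i^*}$ in every round in which $m^*$ is played.

A shielded pair is matched only if both its player and the arm's holder deviate from $m^*$. So Lemma~\ref{lem:attack} applies with $r=2$. Each corrupted round uses at most one unit of each player's budget.
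\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dich}]
Under a common ranking, every edge of $G(m)$ points to a higher-ranked player, so there is no cycle.

Otherwise, some arm $a$ prefers $p$ to $p'$ while another arm $a'$ prefers $p'$ to $p$. Take a matching $m$ containing $(p,a)$ and $(p',a')$. Give its pairs value $1/2$ and all other pairs distinct values at most $1/4$. Then $m^*=m$, and $p,p'$ form a cycle. Also $\Miss(T)\le4\sum_i\Reg_i(T)$. Apply Theorem~\ref{th:cyclic} with $4NR$ in place of $R$.
\end{proof}

The next lemma is the rectangle property of communication protocols.

\begin{lemma}
\label{lem:indep}
On a clean run, given the public history, the players' next proposals are independent. Their conditional laws are determined by the algorithm and that history, and do not depend on the instance. The same holds under any attack that uses only the public history, the current stochastic rewards and fresh randomness.
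\end{lemma}

\begin{proof}
Fix a history. Each message restricts only its sender's seed. A recorded matching says that each matched player proposed to her arm. It also says that each unmatched player idled or proposed to an arm whose recorded partner it prefers to her. These are again separate restrictions on the individual seeds. Given the matching and the earlier history, the observed rewards do not depend on the seeds. So conditioning on the history restricts a product measure to a product set, and this set does not depend on the instance or the attack.
\end{proof}

The same proof applies in the setting of Section~\ref{sec:general}.

\begin{lemma}
\label{lem:attack}
Fix a joint action $a^*$ and $r\ge2$. Suppose $\nu$ and $\nu'$ give the same law of feedback whenever fewer than $r$ players deviate from $a^*$. Suppose that on clean runs of $\nu$ the expected number of rounds with a deviation is at most $R\ge1$. Then there is an attack on $\nu'$ that corrupts at most $(8R)^{r/(r-1)}$ rounds, under which $a^*$ is played in all but $8R$ rounds with probability at least $5/8$.
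\end{lemma}

\begin{proof}
Let $s_t$ be the probability, given the public history, that some player deviates in round $t$. The conditional probability that at least $r$ players deviate is at most $s_t^r$. To see this, inspect the players in order until the first deviator is found, then use Lemma~\ref{lem:indep} and induction on the remaining players.

Put $\theta=(8R)^{-1/(r-1)}$, and \emph{flag} round $t$ if $s_t>\theta$. In flagged rounds, up to a total of $8R/\theta=(8R)^{r/(r-1)}$, the adversary replaces all feedback by a fresh draw from $\nu$.

On clean runs of $\nu$ we have $\E\sum_ts_t\le R$. So each of the following events has probability at most $1/8$:
\begin{itemize}
\item More than $8R/\theta$ rounds are flagged, since the expected number is at most $R/\theta$.
\item Some unflagged round has $r$ or more deviators, since the expected number of such rounds is at most $\theta^{r-1}R=1/8$.
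\item More than $8R$ rounds have a deviation.
\end{itemize}
Couple the clean run of $\nu$ and the attacked run of $\nu'$ with the same seeds. The feedback can be kept identical until one of the first two events occurs. So with probability at least $5/8$ the runs coincide and have at most $8R$ rounds with a deviation.
\end{proof}

\section{Proofs of Theorem~\ref{th:lower} and Corollary~\ref{cor:opt}}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{The instances.} Let $\eta=(2\Delta)^{1/\alpha}=2^{1/\alpha}\gamma$, so that $\eta\le2\Delta\le1/12$. A Bernoulli reward with mean $(1\pm\eta)/2$ has value $1/2\pm\Delta$. For $i\le N$, arm $a_i$ ranks $p_i$ first.

Pair $(1,2)$ is Bernoulli, with mean $(1-\eta)/2$ in $\nu$ and $(1+\eta)/2$ in $\nu'$. All other rewards are constant and the same in both instances:
\[
\mu_{i,i}=\tfrac12\quad(i\le N),\qquad \mu_{2,3}=\tfrac12+\Delta,\qquad \mu_{3,1}=1 .
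\]
Each player's remaining values are distinct and at most $1/4$, with the largest $N$ of them spaced $\Delta$ apart. Both instances have gap $\Delta$.

The identity matching is stable in $\nu$. It is also optimal. Indeed, $p_1$ and all $p_i$ with $i\ge4$ have their favorite arms, so $p_3$ cannot improve, and then neither can $p_2$. In $\nu'$, moving $p_1,p_2,p_3$ to $a_2,a_3,a_1$ gives everyone her favorite arm. There, $p_3$ loses at least $1/2$ in each round in which she does not get $a_1$.

\emph{Consequences of small clean regret.} On clean runs of $\nu$, let $g_1,g_2,g_3$ be the expected numbers of rounds in which $(1,2)$, $(2,3)$, $(3,1)$ are matched. Let $f_i$ be the expected number of rounds in which $p_i$ gets neither $a_i$ nor the arm just listed for her. The three regret bounds give
\[
\Delta g_1+f_1/4\le R,\qquad -\Delta g_2+f_2/4\le R,\qquad -g_3/2+f_3/4\le R .
\]
Using $\Delta\le1/24$, we deduce in turn
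\begin{gather*}
f_1\le4R,\qquad g_3\le g_1+f_1\le R/\Delta,\qquad g_2\le g_3+f_3\le4R/\Delta,\\
f_2\le20R,\qquad g_2+f_2\le5R/\Delta .
\end{gather*}

Given the public history before round $t$, let $x_t$ be the probability that $p_1$ proposes to $a_2$. Let $y_t$ be the probability that $p_2$ does not propose to $a_2$, and $z_t$ the probability that $p_3$ does not propose to $a_3$. Call the round \emph{loud} if $y_t>1/2$ or $z_t>1/2$, and \emph{quiet} otherwise. The expected number of loud rounds is at most $2(g_2+f_2)+2(g_3+f_3)\le18R/\Delta$.

In a quiet round, by Lemma~\ref{lem:indep}, $p_1$ is rejected with probability at least $x_t(1-y_t)\ge x_t/2$. Likewise, $p_2$ gets neither $a_2$ nor $a_3$ with probability at least $y_t(1-z_t)\ge y_t/2$. Therefore
\begin{equation}
\label{eq:quiet}
\E\sum_{t\text{ quiet}}(x_t+y_t)\le2(f_1+f_2)\le48R .
\end{equation}

\emph{Part (a).} Put $\theta=\kappa/(36R\eta^2)$. Flag a round if it is loud or if $x_t+y_t>\theta$. In a flagged round of $\nu'$, the adversary turns a reward $1$ of pair $(1,2)$ into $0$ with probability $2\eta/(1+\eta)$. This reproduces the law in $\nu$, and changes the reward with probability $\eta$. For now we ignore the budget.

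Let $P$ and $P'$ be the laws of the public history under clean $\nu$ and attacked $\nu'$. Their conditional laws differ only when $(1,2)$ is matched in an unflagged round. In such a round, this has conditional probability at most $x_ty_t\le\theta(x_t+y_t)/4$. The divergence between the two Bernoulli laws is $\eta\ln\frac{1+\eta}{1-\eta}\le3\eta^2$. By the chain rule and \eqref{eq:quiet},
\[
\mathrm{KL}(P\,\|\,P')\le3\eta^2\cdot12\,\theta R=\kappa .
\]

Let $n_0=4(18R/\Delta+48R/\theta)$. Let $\mathcal E$ be the event that at most $n_0$ rounds are flagged and $p_3$ gets $a_1$ in at most $T/2$ rounds. Markov's inequality and $g_3\le R/\Delta\le T/8$ give $P(\mathcal E)\ge1/2$. By data processing,
\[
\kappa\ge P(\mathcal E)\ln\frac1{P'(\mathcal E)}-\ln2,\qquad\text{so}\qquad P'(\mathcal E)\ge e^{-2\kappa}/4 .
\]

By \eqref{eq:chern}, the first $n_0$ flagged rounds contain at most $C=2\eta n_0+2\kappa+3$ changes, except with probability $e^{-2\kappa-3}\le e^{-2\kappa}/8$. Now let the adversary stop rather than exceed budget $C$. The event $\mathcal E$ still has probability at least $e^{-2\kappa}/8$, and on it $\Reg_3(T)\ge T/4$. Since $\eta\le2\Delta$ and $R\ge1$, we have $C=\mathcal O(R+\kappa+\eta^3R^2/\kappa)$.

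\emph{Part (b).} Apply the same corruption in all of the first $\tau$ rounds, stopping rather than exceeding budget $4\eta\tau$. By Markov's inequality, the adversary stops early with probability at most $1/4$. Without stopping, these rounds have the same law as under clean $\nu$. There, $p_3$ gets $a_1$ more than $\tau/2$ times with probability at most $2g_3/\tau\le1/4$. So $\Reg_3(T)\ge\tau/4$ with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Put $\kappa=\frac14\ln T$ and $R_0=\beta\sqrt{T\kappa/A}/\gamma$, where $\beta$ is a small constant. Take $c'$ large in terms of $\beta$. Then $T>64$ and $1\le R_0\le\beta\gamma T/A$.

Suppose $R\le R_0$. The expected clean regret is at most $R_0+1\le2R_0\le\Delta T/8$. Theorem~\ref{th:lower}(a) gives an attack with
\[
\frac{AC}\gamma=\mathcal O\Big(\frac{AR_0}\gamma+\frac{A\kappa}\gamma+\frac{A\gamma^2R_0^2}\kappa\Big)=\mathcal O(\beta T).
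\]
For small $\beta$, the guarantee $R+AC/\gamma$ is below $T/4$. Yet the regret reaches $T/4$ with probability at least $T^{-1/2}/8>1/T$, a contradiction.

For a guarantee in expectation, take $\kappa=1$. The attack then forces expected regret at least $e^{-2}T/32$, and the same calculation applies.
\end{proof}

\section{Proof of Theorem~\ref{th:general}}
\label{app:general}

\begin{proof}
(b) By minimality of $r$, some model $\nu'$ with a different target agrees with $\nu$ within distance $r-1$ of $a^*(\nu)$. Apply Lemma~\ref{lem:attack}. Every round in which $a^*(\nu)$ is played counts as a loss in $\nu'$.

(a) Let $\delta$ be the least nonzero total variation distance between $\nu(a)$ and $\nu'(a)$, over all models and joint actions. Use epochs of length $\ell=1,2,4,\dots$, and maintain at most one candidate model $\hat\nu$.

Without a candidate, the players act uniformly at random. They then adopt a model whose distributions are all within $\delta/3$ of the empirical ones, if such a model exists.

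With a candidate, put $\hat r=\max\{r(\hat\nu),1\}$ and $y=\min\{1/2,\,(c_1\log T/\ell)^{1/\hat r}\}$. Each player independently takes a uniform action with probability $y$, and otherwise follows $a^*(\hat\nu)$. Call the joint actions within distance $\hat r$ of $a^*(\hat\nu)$ \emph{tested}. The candidate is kept if and only if the empirical distribution of each tested action is within $\delta/3$ of $\hat\nu$.

If every player has at most $k$ actions, each tested action is played with probability at least $2^{-N}(y/k)^{\hat r}$. Apply Lemma~\ref{lem:sample}, with $w(p)=p$ and $\lambda$ a large multiple of $\log T$, to the indicator of each outcome. For suitable constants $c_1,c_2$, the following holds with probability at least $1-1/(2T)$. In every completed epoch with $\ell\ge c_2(C+\log T)$, all the empirical distributions used are within $\delta/3$ of the truth.

In such an epoch, uniform play yields a candidate that agrees with $\nu$ everywhere. An existing candidate is kept if and only if it agrees with $\nu$ on the tested actions. Agreement there gives $a^*(\hat\nu)=a^*(\nu)$. It also gives $r(\hat\nu)=r(\nu)$, because within each radius up to $\hat r$ the same models agree with $\nu$ and with $\hat\nu$.

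So after $\mathcal O(C+\log T)$ rounds, the candidate is fixed and has the right target. Each later epoch has expected loss at most $Ny\ell=\mathcal O(\ell^{1-1/\hat r}\log^{1/\hat r}T)$. Summing over epochs and applying \eqref{eq:chern} with $u=\ln(2T)$ gives the stated bounds.
\end{proof}

\end{document}
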